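# Regression analysis of interval-censored data with an arbitrarily rough nonlinear effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the partially linear Cox model with interval-censored data, Du, Wu, Tong and Zhao (2024) obtained a root-$n$ normal estimator of the linear effect when the nonlinear effect can be learned faster than $n^{-1/4}$. We remove this requirement for randomized trials, and for studies in which the assignment of treatments and visits can be estimated accurately. If the nonlinear effect is merely bounded and measurable, the linear effect can be estimated at the rate $n^{-1/2+(\kappa+o(1))/\log\log n}$. Here $\kappa=\operatorname{artanh}\sqrt{\Lambda_0(a)/\Lambda_0(b)}$, where $\Lambda_0$ is the unknown baseline cumulative hazard and $[a,b]$ is the inspection window. This rate is minimax for two-arm trials, including the constant $\kappa$. If the nonlinear effect lies in any compositional Hölder class, however slowly learnable, an explicit correction gives a root-$n$ normal estimator. We also show that the usual information bound cannot be attained uniformly over sufficiently rough classes.

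**MSC2020 subject classifications:** Primary 62N02, 62G20; secondary 62C20.

**Keywords and phrases:** Extrapolation, frailty, interval-censored data, minimax rate, partially linear Cox model.

## 1. Introduction

When the subjects of a study are examined periodically, the time of an event is known only through their status at the examinations. A typical case is a clinical trial in which disease onset is assessed at follow-up visits. The treatment $Z\in\mathbb R^p$ is then of primary interest, while other covariates $X$ may affect the risk in a complicated way. The partially linear Cox model describes this situation through the cumulative hazard

$$\Lambda(t\mid Z,X)=\Lambda_0(t)\exp\{\theta_0'Z+g_0(X)\}.\tag{1}$$

Zhong et al. [23] estimated $g_0$ by a deep neural network under right censoring, and Du et al. [5] treated case II interval censoring. Both assume that $g_0$ belongs to a compositional Hölder class with nonparametric rate $\gamma_n$. The main inferential result of [5], Theorem 3.4 there, states that the estimator of $\theta_0$ is root-$n$ normal and efficient provided that

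$$n\gamma_n^4\to0.\tag{2}$$

Related theory covers current status data [19], transformation models [22] and overparameterized networks [21]. Condition (2) already fails for Lipschitz functions of two variables. Randomization does not obviously help, because omitted covariate effects bias a hazard ratio even in a randomized trial [7]. An error of size $\gamma_n$ in $g_0$ generally leaves a bias of size $\gamma_n^2$.

Several methods weaken conditions like (2) in other models. These include higher-order influence functions [4, 14], higher-order orthogonal moments [2, 3, 13], and recent corrections for black-box learners in partially linear regression [8, 9]. Model (1) has the further difficulty that the baseline is unknown, and its estimator may inherit the slow rate for $g_0$.

If nothing can be learned about $g_0$, then $e^{g_0(X)}$ acts as a frailty, and (1) becomes the mixed proportional hazards model. That model is identified [6], but its information can be singular [10]. Ishwaran [12] and Horowitz [11] studied rates under moment conditions on the frailty. The classical identification and estimation arguments use durations tending to zero. These are not observed when inspections take place in $[a,b]$ with $\Lambda_0(a)>0$, as in [5].

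This paper gives three results for designs that are randomized or can be reweighted to be so.

1. With no smoothness of $g_0$, the coefficient is estimable at the rate $n^{-1/2+(\kappa+o(1))/\log\log n}$, and the constant $\kappa$ is sharp for two-arm trials. To our knowledge this rate is also new for the mixed proportional hazards model with bounded frailty.
2. For compositional $g_0$, root-$n$ normality holds with (2) replaced by $\zeta_n(\gamma_n\log n+\zeta_n)=o(n^{-1/2})$, where $\zeta_n$ is the error in the design weights. With known weights, no condition on $\gamma_n$ remains.
3. Efficiency cannot in general be retained. Over $\alpha$-Hölder functions of $r$ variables, the constant in the root-$n$ rate must grow exponentially in $r/\alpha$.

The assumption on the design is not among the stated conditions of [5]. The proof there uses regularity of the design in a different form, by approximating the least favorable direction with a network at the rate $\gamma_n\log^2n$.

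Our main tool is a stability inequality for the nonlinear relation between the survival curves of two arms. Up to a quadratic remainder, a weighted difference of two such relations is an entire function of exponential type. It can therefore be extrapolated to zero cumulative hazard with only a subpolynomial loss. Polynomial extrapolation of entire functions is studied in [1]. The lower bounds use two known devices: treating a rough function as a random effect [18], and matching moments with Chebyshev polynomials [20].

Section 2 describes the estimators, Section 3 states their properties, and Section 4 discusses the limitations. The conditions and proofs are in the Supplementary material.

## 2. Methodology

### 2.1. Data and design

Let the failure time $T$ follow (1), and let the inspection times $U<V$ be independent of $T$ given $(Z,X)$. We observe $n$ independent copies of $(1\{T\le U\},1\{U<T\le V\},U,V,Z,X)$. For each subject, choose $W$ from $\{U,V\}$ by a fair coin and put $Y=1\{T>W\}$. With $\phi_0=\log\Lambda_0$, the conditional mean of $Y$ is

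$$S(w\mid z,x)=\exp\{-e^{\theta_0'z+g_0(x)+\phi_0(w)}\}.$$

Its average over the law $P_X$ of $X$ is

$$\bar S(w,z)=L_0(e^{\phi_0(w)+\theta_0'z}),\qquad L_0(y)=E\exp\{-ye^{g_0(X)}\}.$$

Fix a window $[a,b]$ and a reference law $Q$ for $Z$, with support $\mathcal Z$. We call $\varpi=\varpi(Z,W,X)$ a balancing weight if, for some finite measure $G$ on $[a,b]$,

$$E\{\varpi f(Z,W)\mid X\}=\iint f\,dQ\,dG\qquad\text{for all bounded }f.\tag{3}$$

The measure $G$ need not be known. Suppose, for example, that $Z\sim Q$, $(U,V)$ and $X$ are independent, as in the main simulation of [5]. Then $\varpi=1\{a\le W\le b\}$ is a known balancing weight. In general one can take the reciprocal of the conditional density of $(Z,W)$ given $X$, restricted to $\mathcal Z\times[a,b]$.

### 2.2. Estimation procedure

Split the sample into folds $I_1,I_2,I_3$, the first two of size $n_1=\lfloor n/\log n\rfloor$. Let $\mathbb P_j$ denote the average over $I_j$. The constant $B$ and the class $\Phi$ of increasing functions on $[a,b]$ are specified in (A1) and (A2) below. Whenever a step is undefined, its output is arbitrary.

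**Step 1.** From $I_1$, compute an estimate $\hat\varpi$ with $L^2$ error at most $\zeta_n$. Known weights have $\zeta_n=0$.

For root-$n$ inference, also compute from $I_1$ a pilot $(\check\theta,\check g,\check\phi)$ such that, with probability tending to one,

$$\|\check\theta-\theta_0\|+\|\check g-g_0\|_{L^2(P_X)}+\|\check\phi-\phi_0\|_{L^2[a,b]}\le\epsilon_n,\qquad \|\check g-g_0\|_\infty\le n^{-c}.\tag{4}$$

Here $c\in(0,1/4]$ can be arbitrarily small, and $n^{-1/3}\le\epsilon_n\le n^{-c}$. A network estimator may be used. Lemma A.3 shows that such a pilot exists for every compositional class.

Let $\check S$ be the corresponding estimate of $S$, and let $\Phi_n=\{\phi\in\Phi:\|\phi-\check\phi\|_{L^2[a,b]}\le\epsilon_n\}$. If no pilot is used, put $\check S=0$, $\Phi_n=\Phi$ and $\epsilon_n=1$.

**Step 2.** Fit a frailty model by minimum distance. As in augmented inverse weighting [15], define

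$$Y^\dagger=Y-\check S(W\mid Z,X)+n_1^{-1}\sum_{i\in I_2}\check S(W\mid Z,X_i).$$

Let $K$ be the projection kernel in $L^2(Q)$ for functions that are arbitrary in the discrete coordinates and polynomial of degree at most $\lceil\log n\rceil$ in each continuous coordinate. For discrete treatments, $K(z,Z)=1\{Z=z\}/Q\{z\}$. Let $(\tilde\theta,\tilde L,\tilde\phi)$ minimize, to within $1/n$,

$$\sup_{z\in\mathcal Z,\ \tau\in[a,b]}\Big|\mathbb P_2\Big[\hat\varpi K(z,Z)1\{W\le\tau\}\big\{Y^\dagger-L(e^{\phi(W)+\theta'Z})\big\}\Big]\Big|.\tag{5}$$

The minimum is over $\|\theta\|\le B$, $\phi\in\Phi_n$, and Laplace transforms $L$ of probability laws on $[e^{-B},e^B]$.

**Step 3.** If a pilot is used, fix an integer $k$ with $(k+1)c>1/2$ and put $\tilde\Lambda=e^{\tilde\phi}$. Let $\tilde\ell$ be the polynomial of degree less than $k$ satisfying

$$\mathbb P_2\{\hat\varpi\,\tilde\ell(\tilde\Lambda(W))\tilde\Lambda(W)^j\}=1\{j=0\},\qquad 0\le j<k.\tag{6}$$

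Let $m(z)=\operatorname{Var}_Q(Z)^{-1}(z-E_QZ)$ and $\tilde H=\tilde\Lambda(W)e^{\tilde\theta'Z+\check g(X)}$. The final estimator is

$$\hat\theta=\tilde\theta+\mathbb P_3\tilde{\mathbf s},\qquad \tilde{\mathbf s}=\hat\varpi\,m(Z)\,\tilde\ell(\tilde\Lambda(W))\,\frac{1-Ye^{\tilde H}}{\tilde H}.$$

The weight $\tilde\ell$ extrapolates the residual to zero cumulative hazard. There the hazard ratio is a ratio of risks, and randomization balances the error in $\check g$. This is an explicit moment that is orthogonal to order $k$ in $g$, in the spirit of [3, 13]. It is only first-order orthogonal in the baseline, which is why Step 2 is needed.

## 3. Asymptotic properties

Conditions (A1)–(A5) are listed in the Supplementary material. Apart from centering, the only requirement on $g_0$ in (A1)–(A4) is that it be bounded and measurable. All upper bounds are uniform over laws satisfying the conditions with the same constants. For $R>1$, define

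$$\kappa(R)=\operatorname{artanh}(R^{-1/2})=\frac12\log\frac{\sqrt R+1}{\sqrt R-1},\qquad \psi_n(\kappa)=n^{-1/2+\kappa/\log\log n}.$$

**Theorem 3.1.** *Suppose that (A1)–(A4) hold, that $\Lambda_0(b)/\Lambda_0(a)\ge R$, and that $\zeta_n\le n^{-1/2}(\log n)^{O(1)}$. Compute $\tilde\theta$ without a pilot. Then, for every $\kappa>\kappa(R)$,*

$$P\{\|\tilde\theta-\theta_0\|>\psi_n(\kappa)\}\to0.$$

The estimator does not use $R$, and $X$ may take values in any measurable space. The bound on $\zeta_n$ allows regular parametric models for the design.

For the lower bounds, a *two-arm trial* means the following known design. The variables $Z\sim\text{Bernoulli}(1/2)$, $X\sim\text{Uniform}[0,1]^r$ and $(U,V)$ are independent. Both inspection times lie in $[a,b]$, the gap $V-U$ is bounded away from zero, and $W$ has a density between $1/B$ and $B$. We take $B$ large enough in terms of $a$, $b$ and $R$. Infima are over all estimators based on both inspections and all covariates.

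**Theorem 3.2.** *In a two-arm trial, for every $\kappa<\kappa(R)$,*

$$\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup P\{|\theta_n-\theta_0|\ge\psi_n(\kappa)\}\ge\frac13,$$

*where the supremum is over parameters satisfying (A1), (A2) and $\Lambda_0(b)/\Lambda_0(a)\ge R$.*

We next recall the compositional class $\mathcal H$ of [5, 16]. It consists of the functions $f_q\circ\cdots\circ f_0$ on $[0,1]^r$, where the $f_i$ map between cubes of fixed dimensions with coordinates bounded by $M$. Each coordinate of $f_i$ depends on at most $\tilde d_i$ variables and has $\alpha_i$-Hölder norm at most $M$. Put

$$s=\min_i\frac{\alpha_i\prod_{j>i}(\alpha_j\wedge1)}{\tilde d_i},\qquad\gamma_n=n^{-s/(2s+1)}.$$

Thus (2) says that $s>1/2$.

Let $H_0=\Lambda(W\mid Z,X)$. Let $\ell_0$ be the polynomial of degree less than $k$ with $\int\ell_0(\Lambda_0)\Lambda_0^j\,dG=1\{j=0\}$ for $0\le j<k$, and define

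$$\Sigma_k=E\Big[\varpi^2\,m(Z)m(Z)'\,\ell_0(\Lambda_0(W))^2\,\frac{e^{H_0}-1}{H_0^2}\Big].$$

**Theorem 3.3.** *Suppose that (A1)–(A4) and (4) hold, and that $\zeta_n(\epsilon_n+\zeta_n)=o(n^{-1/2})$. Then the eigenvalues of $\Sigma_k$ are bounded away from zero and infinity, and*

$$\sqrt n\,\Sigma_k^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I_p),\qquad \mathbb P_3\tilde{\mathbf s}\tilde{\mathbf s}'-\Sigma_k\xrightarrow{p}0.$$

*In particular, under (A1)–(A5), there is a pilot for which this holds whenever*

$$\zeta_n(\gamma_n\log n+\zeta_n)=o(n^{-1/2}).\tag{7}$$

*If $\zeta_n\le n^{-1/2}(\log n)^{O(1)}$, it holds for every $s>0$.*

When the weights can be learned at least as fast as $g_0$, condition (2) implies (7). The converse fails. For Lipschitz functions of five covariates, $\gamma_n=n^{-1/7}$, and Theorem 3.3 still gives Wald intervals of length $O_p(n^{-1/2})$ in a two-arm trial.

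The variance $\Sigma_k$ generally exceeds the information bound. Some such loss is necessary.

**Theorem 3.4.** *In Theorem 3.2, restrict $g_0$ further to the $\alpha$-Hölder ball of radius $M$, where $\alpha\le1$ and $r/\alpha>8$. There are $c_1,c_2>0$, not depending on $r$, $\alpha$ or $M$, such that*

$$\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup P\{\sqrt n\,|\theta_n-\theta_0|\ge c_1e^{c_2r/\alpha}\}\ge\frac13.$$

In a two-arm trial, the efficient information of [5] is at least that of the first inspection alone. The latter is at least a constant multiple of $\inf_{f,h}E\{Z-f(U)-h(X)\}^2=1/4$, with a constant depending only on $B$. Hence no estimator attains the information bound uniformly when $r/\alpha$ is large.

## 4. Concluding remarks

With a known design, smoothness of the nonlinear effect matters little for the rate at which the treatment effect can be estimated. Any Hölder exponent gives the rate $n^{-1/2}$. Boundedness alone costs a subpolynomial factor, determined by how much the cumulative hazard grows across the inspection window.

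The results do not cover arbitrary unknown designs. The variance $\Sigma_k$ has not been optimized, so an efficient estimator is preferable when (2) holds. Sharpness of $\kappa(R)$ is proved for two arms, and a richer treatment distribution may allow a smaller constant. Finally, the minimization in (5) is nonconvex, and we have not studied its computation or finite-sample behavior.

## Supplementary material

Fix $B>1$ and $\beta\in(0,1]$.

**(A1)** $\|\theta_0\|\le B$, and $g_0$ is measurable with $\|g_0\|_\infty\le B$ and $Eg_0(X)=0$.

**(A2)** On $[a,b]$, $\phi_0$ belongs to the class $\Phi$ of functions with $|\phi|\le B$, $1/B\le\phi'\le B$ and $|\phi'(v)-\phi'(w)|\le B|v-w|^\beta$.

**(A3)** The law $Q$ has nonsingular covariance and is finitely supported, uniform on a box, or a product of two such laws. Equation (3) holds with $0\le\varpi\le B$ and a measure $G$ whose density lies between $1/B$ and $B$. On $[a,b]$, $W$ has a density bounded by $B$.

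**(A4)** The estimate satisfies $0\le\hat\varpi\le B$ and vanishes unless $(Z,W)\in\mathcal Z\times[a,b]$. Moreover, $\|\hat\varpi-\varpi\|_{L^2(P)}\le\zeta_n$ with probability tending to one.

**(A5)** $X$ has a density on $[0,1]^r$ bounded below by $1/B$, and $g_0\in\mathcal H$.

Condition (A2) corresponds to (C4) of [5], with a Hölder continuous first derivative. Condition (A3) is an overlap condition. The probability statements in (A4) and (4) are assumed to be uniform over the laws considered.

Below, $C$ and the constants in $\lesssim$ depend only on the fixed quantities in the conditions. Given a measure $G$ on a compact interval, with density bounded above and away from zero, write

$$|f|_*=\sup_\tau\Big|\int_{w\le\tau}f\,dG\Big|.$$

For continuously differentiable $u$ and $f$,

$$|uf|_*\lesssim\|u\|_{C^1}|f|_*,\qquad |f|_*\gtrsim\|f\|_\infty\min\{1,\|f\|_\infty/\|f'\|_\infty\}.\tag{8}$$

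The first bound follows by integration by parts. For the second, integrate over an interval next to a maximizer of $|f|$ on which $|f|\ge\|f\|_\infty/2$.

If $f$ has bounded $C^{1,\beta}$ norm, the interpolation inequality $\|f'\|_\infty\lesssim\|f\|_\infty^{\beta/(1+\beta)}$ and (8) give

$$\|f\|_\infty^2\lesssim|f|_*^{1+\beta'},\qquad\beta'=\beta/(2+\beta).\tag{9}$$

**Lemma A.1.** *Let $L$ and $\tilde L$ be Laplace transforms of probability laws with mean one on $[1/B_1,B_1]$. Let $J=[x_1,x_2]$ carry a measure with density in $[1/B_1,B_1]$. Suppose that $\lambda$, $\tilde\lambda$, $x_1$, $x_2$ and $x_2-x_1$ all lie in $[1/B_1,B_1]$. Define*

$$A=\tilde L^{-1}\circ L,\qquad D(x)=\tilde L(\tilde\lambda A(x))-L(\lambda x),\qquad\rho=\frac{\sqrt{x_2}+\sqrt{x_1}}{\sqrt{x_2}-\sqrt{x_1}}.$$

*There is a constant $C=C(B_1)$ such that, for every integer $k\ge1$,*

$$|\tilde\lambda-\lambda|+|\lambda-1|\sup_{x\in J}|A(x)-x|\le Ck^6\rho^k|D|_*+(C/k)^k,$$

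*where $|D|_*$ is computed on $J$.*

*Proof of Lemma A.1.* Constants here depend only on $B_1$, and $C^2$ norms are taken on $[0,x_2]$. Put

$$\vartheta=|\lambda-1|+|\tilde\lambda-1|,\qquad d=\|D\|_{C^2},\qquad e_A=\|A-\mathrm{id}\|_{C^2}.$$

We may assume $\vartheta>0$.

Both transforms are entire, and their first derivatives are bounded away from zero on bounded real intervals. Also $0\le A(x)\le B_1^2x$ for $x\ge0$. By the inverse function theorem, $A$ is analytic and uniformly bounded on a fixed complex neighborhood of $[0,B_1^2]$. It satisfies $A(0)=0$ and $A'(0)=1$. Since $D\equiv0$ when $\lambda=\tilde\lambda=1$, the function $D/\vartheta$ is analytic and uniformly bounded on a fixed neighborhood of $[0,B_1]$.

*Reduction to $d$.* We use the contraction argument familiar from Schröder's equation. Let $E_1(x)=\tilde\lambda A(x)-A(\lambda x)$. Because $L(\lambda x)=\tilde L(A(\lambda x))$,

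$$D(x)=E_1(x)\int_0^1\tilde L'\{A(\lambda x)+uE_1(x)\}\,du.$$

The integral is bounded away from zero and bounded in $C^2$, so $\|E_1\|_{C^2}\lesssim d$. From $E_1'(0)=\tilde\lambda-\lambda$ we get $|\tilde\lambda-\lambda|\lesssim d$. The bound on $E_1''$ then gives

$$|A''(x)-\lambda A''(\lambda x)|\lesssim d,\qquad 0\le x\le x_2.$$

Let $x^*$ maximize $|A''|$ on $[0,x_2]$. Take $x=x^*$ if $\lambda\le1$, and $x=x^*/\lambda$ otherwise. In either case $|\lambda-1||A''(x^*)|\lesssim d$. Since $e_A\lesssim|A''(x^*)|\lesssim1$, it follows that

$$|\tilde\lambda-\lambda|+\vartheta e_A\lesssim d.\tag{10}$$

*An entire approximation.* Direct substitution gives $\tilde L'(x)D(x)=F(x)+\Gamma(x,A(x),\tilde\lambda)$, where

$$\begin{aligned}F(x)&=\tilde L'(x)\{\tilde L(\tilde\lambda x)-L(\lambda x)\}+\tilde\lambda\tilde L'(\tilde\lambda x)\{L(x)-\tilde L(x)\},\\ \Gamma(x,v,l)&=\tilde L'(x)\{\tilde L(lv)-\tilde L(lx)\}-l\tilde L'(lx)\{\tilde L(v)-\tilde L(x)\}.\end{aligned}$$

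Both $\Gamma$ and $\partial_v\Gamma$ vanish at $v=x$, and $\Gamma$ vanishes at $l=1$. By Taylor's formula, $\Gamma$ equals $(l-1)(v-x)^2$ times a function with bounded derivatives. Put $y=d/\vartheta$. Then (10) gives

$$\|\tilde L'D-F\|_{C^2}\lesssim\vartheta e_A^2\lesssim\vartheta y^2.$$

The entire function $F$ vanishes identically when $\lambda=\tilde\lambda=1$. Hence $|F(x)|\le C\vartheta e^{C|x|}$ on $\mathbb C$. By Cauchy's estimates, its Taylor polynomial $F_k$ of degree $k$ satisfies $\|F-F_k\|_{C^2}\le\vartheta(C/k)^k$.

*Extrapolation.* Markov's inequality on $J$ states that $\|F_k'\|_\infty\lesssim k^2\|F_k\|_\infty$. Together with (8), it gives

$$\sup_J|F_k|\lesssim k^2|F_k|_*\lesssim k^2\{|D|_*+\vartheta y^2+\vartheta(C/k)^k\}.$$

Chebyshev's growth inequality gives $\sup_{[0,x_2]}|F_k|\le\rho^k\sup_J|F_k|$. Two further applications of Markov's inequality, now on $[0,x_2]$, yield

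$$d\lesssim k^6\rho^k(|D|_*+\vartheta y^2)+\vartheta(C/k)^k\qquad\text{for all }k\ge1.\tag{11}$$

Here a factor $k^6\rho^k$ has been absorbed into the last term, which is possible because $\rho$ is bounded.

*Removal of the quadratic term.* We claim that $\vartheta y^2\lesssim|D|_*$.

Suppose first that $0<y\le y_0$, for a small constant $y_0$. Take the least $k$ with $(C/k)^k\le y^2$. Then $k=o(\log(1/y))$ as $y\to0$, so $k^6\rho^k\le y^{-1/2}$. Dividing (11) by $\vartheta$ gives $y\lesssim y^{-1/2}|D|_*/\vartheta+y^{3/2}$. For small $y_0$ this implies $y^{3/2}\lesssim|D|_*/\vartheta$, and hence the claim.

If $y>y_0$, then $|D|_*/\vartheta$ is bounded below by a positive constant. Otherwise, Montel's theorem would give a convergent sequence of functions $D/\vartheta$ whose analytic limit vanishes on an interval, by (8). The limit would be identically zero, contradicting $y>y_0$. Since $y\lesssim1$, the claim holds in this case too.

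Substituting the claim into (11) and using (10) proves the lemma. ∎

**Lemma A.2.** *Assume (A1)–(A4), and also (4) if a pilot is used. Suppose that $\zeta_n(\epsilon_n+\zeta_n)\le n^{-1/2}(\log n)^{O(1)}$. Put $\tilde S(w,z)=\tilde L(e^{\tilde\phi(w)+\tilde\theta'z})$. With probability tending to one,*

$$\Delta:=\sup_{z\in\mathcal Z}|(\tilde S-\bar S)(\cdot,z)|_*\le n^{-1/2}(\log n)^C.$$

*Proof of Lemma A.2.* Condition on $I_1$, on the event that the bounds in (A4) and, if applicable, (4) hold. For a candidate $f(w,z)=L(e^{\phi(w)+\theta'z})$, let $M_f(z,\tau)$ be the average in (5). We show that, with probability tending to one and uniformly in $f,z,\tau$,

$$\Big|M_f(z,\tau)-\int_a^\tau(\bar S-f)(w,z)\,dG(w)\Big|\le(\log n)^C\{n^{-1/2}+\zeta_n\epsilon_n+\zeta_n\|\bar S-f\|_\infty\}.\tag{12}$$

Expand $K$ in products of normalized indicators and Legendre polynomials. The number of basis functions and their sup norms are at most $(\log n)^C$. We make four replacements.

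First, replace the average in $Y^\dagger$ by its expectation. The function $\check S(w\mid z,X)$ is bounded and monotone in $\check g(X)$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore bounds the change in $Y^\dagger$ by $O_p(n_1^{-1/2})$, uniformly in $(w,z)$.

Second, replace $\mathbb P_2$ by expectation. The functions $\phi$ and $L$ are uniformly Lipschitz on bounded intervals, so the class of functions $1\{w\le\tau\}f(w,z)$ has bracketing entropy $O(1/u)$ at radius $u$. Its entropy integral is finite, and the bracketing maximal inequality [17, Theorem 2.14.2] bounds the error by $(\log n)^CO_p(n_1^{-1/2})$. The expression in braces in (5) can now be written as

$$\Big[(S-\check S)(W\mid Z,X)-\int(S-\check S)(W\mid Z,x)\,dP_X(x)\Big]+(\bar S-f)(W,Z).$$

Third, replace $\hat\varpi$ by $\varpi$. On $\mathcal Z\times[a,b]$, the bracket has $L^2(P)$ norm $O(\epsilon_n)$. The Cauchy–Schwarz inequality thus gives the two terms involving $\zeta_n$ in (12). After this replacement the bracket contributes zero, by (3).

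Fourth, replace the projection of $(\bar S-f)(w,\cdot)$ by the function itself. This function is entire and uniformly bounded on each fixed complex ball. Its Taylor polynomial of degree $\lceil\log n\rceil$ has error $O(1/n)$ on $\mathcal Z$ and is reproduced by $K$. The cost is at most $(\log n)^C/n$. This proves (12).

The true function $\bar S$ is a candidate. Apply (12) to $\bar S$ and to $\tilde S$, and note that $\|\tilde S-\bar S\|_\infty\lesssim\Delta^{1/2}$ by (9). We obtain

$$\Delta\le(\log n)^C(n^{-1/2}+\zeta_n\epsilon_n+\zeta_n\Delta^{1/2}).$$

Solving for $\Delta$ completes the proof. ∎

*Proof of Theorem 3.1.* We argue under the hypotheses of Lemma A.2, so that the conclusions also apply when a pilot is used.

Fix affinely independent points $z_0,\dots,z_p\in\mathcal Z$. Let $\mu$ and $\tilde\mu$ be the means of the laws with transforms $L_0$ and $\tilde L$. Normalize these transforms as $L^\circ=L_0(\cdot/\mu)$ and $\tilde L^\circ=\tilde L(\cdot/\tilde\mu)$. For $1\le j\le p$, put

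$$x(w)=\mu e^{\phi_0(w)+\theta_0'z_0},\qquad\lambda_j=e^{\theta_0'(z_j-z_0)},$$

and define $\tilde x(w)$ and $\tilde\lambda_j$ in the same way from the estimates. Write $S_j=\bar S(\cdot,z_j)$ and $\tilde S_j=\tilde S(\cdot,z_j)$.

The map $\Xi_j(v)=\tilde L^\circ\{\tilde\lambda_j(\tilde L^\circ)^{-1}(v)\}$ has bounded derivatives on the relevant range, and $\Xi_j(\tilde S_0)=\tilde S_j$. Let $A$ and $D_j$ be the functions in Lemma A.1 for $L^\circ,\tilde L^\circ,\lambda_j,\tilde\lambda_j$. Then

$$D_j\circ x=\Xi_j(S_0)-S_j=(\tilde S_j-S_j)+\Xi_j'(S_0)(S_0-\tilde S_0)+O\{(S_0-\tilde S_0)^2\}.$$

By (8) and (9), $|D_j\circ x|_*\lesssim\Delta$.

The image of $G$ under $x$ has a density bounded above and away from zero on $J=[x(a),x(b)]$. Since $x(b)/x(a)\ge R$, Lemma A.1 applies with $\rho\le e^{2\kappa(R)}$. For a small $\eta>0$, take the integer in that lemma to be

$$k_n=\Big\lceil\frac{(1+\eta)\log n}{2\log\log n}\Big\rceil.$$

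Then $(C/k_n)^{k_n}=o(n^{-1/2})$ and $\rho^{k_n}\lesssim n^{(1+\eta)\kappa(R)/\log\log n}$. Every power of $\log n$ is $n^{o(1/\log\log n)}$. By affine independence, for each $\kappa>\kappa(R)$,

$$\|\tilde\theta-\theta_0\|+\|\theta_0\|\sup_J|A-\mathrm{id}|\le\psi_n(\kappa)\tag{13}$$

with probability tending to one. ∎

*Proof of Theorem 3.2.* We construct two frailty models that are hard to distinguish, and then realize them by priors on $g_0$.

Fix $R'>R$ and put $\rho=e^{2\kappa(R')}$. Let $\phi^{(0)}$ be linear, with $\phi^{(0)}(a)=0$ and $\phi^{(0)}(b)=\log R'$, and write $\Lambda=e^{\phi^{(0)}}$. For an integer $k\ge1$ and $\varepsilon\in(0,1/2]$, put $t=c_0\rho^k/\sqrt n$. The small constant $c_0$ will be fixed below. Constants $C$ in this proof do not depend on $k$ or $\varepsilon$.

*A polynomial perturbation.* Rescale the Chebyshev polynomial of degree $k$ to $[1,R']$ and normalize it at zero. This gives

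$$\mathcal T(x)=1+\sum_{j=1}^k\tau_jx^j,\qquad\sup_{[1,R']}|\mathcal T|\le2\rho^{-k},\qquad\sum_j|\tau_j|\le C^k.$$

Let $\Pi(x)=\sum_{j=1}^k\pi_jx^j$ with $\pi_j=\tau_j/(e^j-1)$. Then

$$1+\Pi(ex)-\Pi(x)=\mathcal T(x).\tag{14}$$

*Two frailty laws.* Let $u$ be uniform on $[-1,1]$. Put $f_x(u)=e^{-x(1+\varepsilon u)}$ and $L(x)=Ef_x(u)$. Define the linear functional

$$\mathcal Df=-\sum_{j=1}^k\pi_j(-\varepsilon)^{-j-1}E\{(1+\varepsilon u)f^{(j+1)}(u)\}.$$

It satisfies $\mathcal Df_x=x\Pi(x)L'(x)$, $\mathcal D1=0$, and $|\mathcal Du^l|\le C^k(l/\varepsilon)^{k+1}$ for $l\ge1$.

Let $v$ be the polynomial of degree at most $2k+2$ with $E\{v(u)u^l\}=\mathcal Du^l$ for $0\le l\le2k+2$. The absolute coefficients of the orthonormal Legendre polynomial of degree $l$ sum to at most $C^l$. Expanding $v$ in this basis gives $\|v\|_\infty\le C^k(k/\varepsilon)^{k+1}$. We will choose $k$ and $\varepsilon$ so that, for every fixed $C$,

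$$tC^k(k/\varepsilon)^{k+1}\to0,\qquad\varepsilon(C/k)^k\to0.\tag{15}$$

For large $n$, the function $\{1+tv(u)\}/2$ is then a probability density on $[-1,1]$ bounded below by $1/4$.

Let $\nu_0$ be the law of $1+\varepsilon u$ under the uniform density, and $\nu_1$ its law under this new density. Expanding $f_x$ in powers of $u$ shows that, on bounded sets of $x$,

$$|E(vf_x)-\mathcal Df_x|\le C^k\sum_{l>2k+2}\frac{(C\varepsilon)^l}{l!}\Big(\frac l\varepsilon\Big)^{k+1}\le\varepsilon(C'/k)^k.$$

The Laplace transform of $\nu_1$ is therefore

$$L(x)+tx\Pi(x)L'(x)+O\{t\varepsilon(C/k)^k\}.$$

*Two close models.* Model 0 has coefficient $1$, log baseline $\phi^{(0)}$ and frailty law $\nu_0$. Model 1 has coefficient $1+t$, log baseline $\phi^{(1)}=\phi^{(0)}-t\Pi(\Lambda)$ and frailty law $\nu_1$. By (15), $\phi^{(1)}\to\phi^{(0)}$ in $C^2[a,b]$. Thus both baselines are admissible for large $n$.

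Put $y=e^z\Lambda(w)$. By Taylor's formula, the survival probabilities of the two models in arm $z$ differ by

$$t\,yL'(y)\{z-\Pi(\Lambda(w))+\Pi(y)\}+O\{C^kt^2+t\varepsilon(C/k)^k\}.$$

The expression in the first braces is zero for $z=0$. By (14), it equals $\mathcal T(\Lambda(w))$ for $z=1$. Since $|yL'(y)|\le1$, (15) shows that the difference is at most $3c_0/\sqrt n$ in absolute value, uniformly on $[a,b]$.

Under Model 0, the three censoring probabilities are bounded away from zero, uniformly in $k$ and $\varepsilon$. The chi-squared divergence for one subject is thus $O(c_0^2/n)$. Fix $c_0$ so that the total variation distance for $n$ subjects is at most $1/4$. This choice depends only on $a$, $b$, $R'$ and the lower bound on $V-U$.

*Priors on $g_0$.* Partition $[0,1]^r$ into cubes $C_i$ of side $h=1/\lceil(n^2\log n)^{1/r}\rceil$. Let $\chi_i(x)=\{1-\operatorname{dist}_\infty(x,C_i)/h\}_+$. For independent uniform variables $\xi_i$ on $[0,1]$, define

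$$\Upsilon(x)=2\operatorname{dist}\Big(\sum_i\xi_i\chi_i(x),\mathbb Z\Big),\qquad g^{(j)}(x)=\log F_j^{-1}(\Upsilon(x)),$$

where $F_j$ is the distribution function of $\nu_j$.

At each $x$, some $\chi_i(x)$ equals one. Hence $\Upsilon(x)$ is uniform on $[0,1]$, and $e^{g^{(j)}(x)}$ has law $\nu_j$. Values at points whose mutual sup distances exceed $3h$ are independent. Moving the constant $\int g^{(j)}$ from $g^{(j)}$ to $\phi^{(j)}$ leaves the law of the data unchanged and gives parameters satisfying (A1) and (A2).

The probability that two of the $X_i$ lie within $3h$ of each other is at most $n^2(6h)^r=o(1)$. Outside this event, given the $X_i$, the remaining data under prior $j$ are an independent sample from Model $j$. The two mixture laws of the full data therefore have total variation distance at most $1/4+o(1)$. By the two-hypothesis testing bound,

$$\inf_{\theta_n}\sup P\{|\theta_n-\theta_0|\ge t/2\}\ge3/8-o(1).\tag{16}$$

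Finally, take $\varepsilon=1/2$ and $k=\lfloor(1-\eta)\log n/(2\log\log n)\rfloor$. The first quantity in (15) is $n^{-\eta/2+o(1)}$, and the second also tends to zero. Given $\kappa<\kappa(R)$, choose $\eta$ and $R'-R$ so small that $(1-\eta)\kappa(R')>\kappa$. Then $t/2\ge\psi_n(\kappa)$ for large $n$. ∎

**Lemma A.3.** *Under (A1)–(A3) and (A5), there is a pilot satisfying (4) with $\epsilon_n=(\gamma_n\vee n^{-1/3})\log n$ and a constant $c>0$ depending only on the class $\mathcal H$.*

*Proof of Lemma A.3.* An $\alpha$-Hölder ball in $d$ variables has sup-norm entropy $O(u^{-d/\alpha})$ at radius $u$ [17, Theorem 2.7.1]. An error $u$ in layer $i$ changes a composition by $O(u^{\prod_{j>i}(\alpha_j\wedge1)})$. Hence $\mathcal H$ has entropy $O(u^{-1/s})$.

Take $u=\gamma_{n_1}\vee n_1^{-1/3}$. The set $\{\|\theta\|\le B\}\times\mathcal H\times\Phi$ has a $u$-net of log cardinality $O(n_1u^2)$. Fit $Y$ by least squares over this net, using the subjects in $I_1$ with $(Z,W)\in\mathcal Z\times[a,b]$. The excess loss is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give excess risk $O_p(u^2)$.

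The link has derivative bounded away from zero on bounded sets. By (3) and $\varpi\le B$,

$$\iiint\{(\check\theta-\theta_0)'z+(\check g-g_0)(x)+(\check\phi-\phi_0)(w)\}^2\,dQ\,dG\,dP_X=O_p(u^2).$$

Move $\mathbb P_1\check g$ from $\check g$ to $\check\phi$. Hoeffding's inequality over the net then gives $\int\check g\,dP_X=O_p(u)$. The three summands, once centered, are orthogonal under the product measure. Each of the three errors is therefore $O_p(u)=o_p(\epsilon_n)$.

The function $g_0$ is Hölder continuous with exponent $\alpha_*=\prod_i(\alpha_i\wedge1)$. Let $\bar g$ consist of the Lebesgue averages of $\check g$ over cubes of side $h\asymp\epsilon_n^{2/(2\alpha_*+r)}$. With probability tending to one,

$$\|\bar g-g_0\|_\infty\lesssim h^{\alpha_*}+h^{-r/2}\epsilon_n=o(n^{-c})$$

for a sufficiently small $c>0$. Clip $\check g(x)$ to the interval $\bar g(x)\pm n^{-c}/2$. This interval contains $g_0(x)$, so clipping does not increase the error at any point, and both bounds in (4) hold. ∎

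*Proof of Theorem 3.3.* The integer $k$ is now fixed, and constants may depend on it. By (A2), (13) applies with $R=e^{(b-a)/B}$. Write $\psi_n=n^{-1/2+o(1)}$ for its right-hand side, and put $\mathbf d=\theta_0-\tilde\theta$. We work on the event where (4), (13), the bound in (A4) and the conclusion of Lemma A.2 hold. In particular, $\|\mathbf d\|+\Delta\lesssim\psi_n\lesssim\epsilon_n$.

*The baseline error.* Write $\phi_0-\tilde\phi=\bar c+\chi$, where $\bar c$ is constant and $\int\chi\,dG=0$. The constraint $\tilde\phi\in\Phi_n$ gives

$$|\bar c|+\|\chi\|_2+|\chi|_*\lesssim\epsilon_n.$$

In the notation of the proof of Theorem 3.1, $\tilde x=(\tilde L^\circ)^{-1}(\tilde S_0)$. Expanding at $S_0$ gives

$$\log\tilde x=\log A(x)+f\cdot(\tilde S_0-S_0)+O\{(\tilde S_0-S_0)^2\},$$

where $f$ is bounded in $C^1[a,b]$. Put $e_A=\sup_J|A-\mathrm{id}|$. Then (8) and (9) give $|\chi|_*\lesssim e_A+\Delta$ and $\|\chi\|_2\lesssim e_A+\Delta^{(1+\beta')/2}$. The two bounds on $\|\chi\|_2$ imply $\|\chi\|_2^2\lesssim\epsilon_ne_A+\Delta^{1+\beta'}$. By (13),

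$$\|\theta_0\|\,|\chi|_*\lesssim\psi_n,\qquad\|\theta_0\|\,\|\chi\|_2^2\lesssim\psi_n\epsilon_n+\Delta^{1+\beta'}=o(n^{-1/2}).\tag{17}$$

*The stochastic term.* The entries of the Gram matrix in (6) equal $\int\tilde\Lambda^{i+j}dG+O_p(\zeta_n+n_1^{-1/2})$, by the maximal inequality used in Lemma A.2. Since $\tilde\phi'\ge1/B$, the matrix of these integrals is uniformly nonsingular. With probability tending to one, $\tilde\ell$ thus has bounded coefficients. They converge to those of $\ell_0$, and

$$\int\tilde\ell(\tilde\Lambda)\tilde\Lambda^j\,dG=1\{j=0\}+O_p(\zeta_n+n_1^{-1/2}),\qquad0\le j<k.\tag{18}$$

Condition on $I_1$ and $I_2$. The summand $\tilde{\mathbf s}$ is bounded, and its $L^2(P)$ distance from

$$\mathbf s_0=\varpi\,m(Z)\,\ell_0(\Lambda_0(W))(1-Ye^{H_0})/H_0$$

is $o_p(1)$. The vector $\mathbf s_0$ is bounded, with mean zero and covariance $\Sigma_k$. For a unit vector $v$, Jensen's inequality and (3) give

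$$v'\Sigma_kv\gtrsim\Big\{\int|v'm|\,dQ\int|\ell_0(\Lambda_0)|\,dG\Big\}^2\gtrsim1.$$

Chebyshev's inequality gives $(\mathbb P_3-E)\tilde{\mathbf s}=\mathbb P_3\mathbf s_0+o_p(n^{-1/2})$, as well as consistency of the variance estimate. Since $|I_3|/n\to1$, the central limit theorem completes the proof once we show that

$$E\tilde{\mathbf s}=\mathbf d+o_p(n^{-1/2}).\tag{19}$$

*The bias.* Define

$$\Psi(H,v)=\frac{1-\exp\{-H(e^v-1)\}}H,\qquad v_0(z,x)=\mathbf d'z+(g_0-\check g)(x)+\bar c.$$

Given $(Z,W,X)$, the residual $(1-Ye^{\tilde H})/\tilde H$ has mean $\Psi(\tilde H,v_0+\chi)$. On $\mathcal Z\times[a,b]$, this mean has $L^2(P)$ norm $O(\epsilon_n)$. Replacing $\hat\varpi$ by $\varpi$ and using (3) gives $E\tilde{\mathbf s}=N(\chi)+O(\zeta_n\epsilon_n)$, where

$$N(\chi)=\iiint m(z)\,\tilde\ell(\tilde\Lambda(w))\,\Psi\{\tilde H,v_0(z,x)+\chi(w)\}\,dQ\,dG\,dP_X.$$

Expand in $\chi$ with integral remainder. The linear term is $\int\tilde\ell(\tilde\Lambda)\,\omega(\tilde\Lambda)\,\chi\,dG$, where

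$$\omega(y)=\iint m(z)\,\partial_v\Psi\{ye^{\tilde\theta'z+\check g(x)},v_0(z,x)\}\,dQ\,dP_X.$$

We have $\partial_v\Psi(H,v)=\exp\{v-H(e^v-1)\}$. The gradient of this factor with respect to $z$ is $O(\|\mathbf d\|+\|\tilde\theta\||v_0|)$, and the same holds after differentiation in $y$. Because $\int m\,dQ=0$, we may subtract its value at $z=0$. It follows that $\|\omega\|_{C^1}\lesssim\psi_n+\|\theta_0\|\epsilon_n$. The same subtraction bounds the quadratic remainder by $C(\psi_n+\|\theta_0\|)\|\chi\|_2^2$. By (8) and (17),

$$\|N(\chi)-N(0)\|\lesssim(\psi_n+\|\theta_0\|\epsilon_n)|\chi|_*+(\psi_n+\|\theta_0\|)\|\chi\|_2^2=o(n^{-1/2}).$$

It remains to evaluate $N(0)$. We have

$$\Psi(H,v_0)=\sum_{j=1}^k\frac{(-H)^{j-1}(e^{v_0}-1)^j}{j!}+O(|v_0|^{k+1}).$$

The remainder is $O(n^{-(k+1)c})=o(n^{-1/2})$. In the $j$th term, the integral over $w$ factors out as $\int\tilde\ell(\tilde\Lambda)\tilde\Lambda^{j-1}dG$. By (18), the terms with $j\ge2$ contribute $O_p\{(\zeta_n+n_1^{-1/2})\epsilon_n^2\}=o_p(n^{-1/2})$.

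Since $\int m\,dQ=0$ and $\int m(z)z'\,dQ=I_p$, the term with $j=1$ equals

$$\{1+O_p(\zeta_n+n_1^{-1/2})\}\int m(z)e^{\mathbf d'z}dQ\int e^{g_0-\check g+\bar c}\,dP_X=\mathbf d+O_p\{\psi_n(\epsilon_n+\zeta_n)\}.$$

The last error is $o_p(n^{-1/2})$, because $\epsilon_n+\zeta_n=O(n^{-c})$. This proves (19). The assertions under (A5) follow from Lemma A.3, since (7) implies $\zeta_n=o(n^{-1/4})$ and hence $\zeta_nn^{-1/3}\log n=o(n^{-1/2})$. ∎

*Proof of Theorem 3.4.* Use the construction in the proof of Theorem 3.2, with

$$R'=2R,\qquad k=\lceil r/(4\alpha)\rceil-2\ge1,\qquad\varepsilon=c_3h^\alpha.$$

The quantile functions $F_j^{-1}$ have Lipschitz constants at most $4\varepsilon$. Every realization of $g^{(j)}$ therefore has sup norm $O(\varepsilon)$ and Lipschitz constant $O(3^r\varepsilon/h)$. Its $\alpha$-Hölder norm after centering is $O(3^r\varepsilon h^{-\alpha})$, which is at most $M$ for small $c_3$.

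Here $k$ is fixed, $\varepsilon\to0$ and $2\alpha(k+1)/r<1/2$. Both conditions in (15) hold, so (16) applies. Finally,

$$\frac{\sqrt n\,t}2=\frac{c_0\rho^k}2\ge\frac{c_0}{2\rho^2}\exp\Big(\frac{r\log\rho}{4\alpha}\Big),$$

and neither $c_0$ nor $\rho$ depends on $r$, $\alpha$ or $M$. ∎

## References

[1] Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, **35**:015011.

[2] Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

[3] Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

[4] Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

[5] Du, M., Wu, Q., Tong, X. and Zhao, X. (2024). Deep learning for regression analysis of interval-censored data. *Electronic Journal of Statistics*, **18**:4292–4321.

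[6] Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *The Review of Economic Studies*, **49**:403–409.

[7] Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, **71**:431–444.

[8] Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

[9] Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

[10] Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *The Review of Economic Studies*, **61**:607–629.

[11] Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica*, **67**:1001–1028.

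[12] Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *The Annals of Statistics*, **24**:1572–1585.

[13] Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. In *International Conference on Machine Learning*.

[14] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

[15] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, **89**:846–866.

[16] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, **48**:1875–1897.

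[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[18] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, **36**:646–664.

[19] Wu, Q., Tong, X. and Zhao, X. (2024). Deep partially linear Cox model for current status data. *Biometrics*, **80**:ujae024.

[20] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, **47**:857–883.

[21] Yan, S., Chen, Z. and Yao, F. (2025). Semiparametric M-estimation with overparameterized neural networks. arXiv:2504.19089.

[22] Yin, J., Zhang, Y. and Yu, Z. (2024). Deep partially linear transformation model for right-censored survival data. arXiv:2412.07611.

[23] Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *The Annals of Statistics*, **50**:1348–1375.
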